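# Which Costs Have a Value in Zero-sum Stochastic Games with Asymmetric Information?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinite-horizon zero-sum stochastic games with common and private information, perfect recall and finite action sets. States and private observations may lie in arbitrary measurable spaces. Let the cost be a bounded Borel function of the common observations and of a hidden record, both with values in standard Borel spaces. We determine exactly which such costs have a value in every game. The condition is that, along each sequence of common observations, the cost be either upper semicontinuous at all hidden records or lower semicontinuous at all of them, in the topology of agreeing prefixes. More precisely, the worst-case gap between the upper and lower values lies between $\kappa/2$ and $\kappa$, where $\kappa$ is an explicit measure of the failure of this condition. The condition remains necessary when one player has complete information. The proof combines a common information dynamic program with a form of Borel determinacy for recursions on complete lattices. We also give a win–lose game without a value in which each player can identify the winner from its own infinite history, answering a question of Shmaya.

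## 1 Introduction

An attacker and a defender who act on the same system rarely see the same data. Some measurements reach both of them, others reach only one, and the state may be visible to neither. Their objectives often concern an unbounded future, such as keeping the system safe or meeting a long-run performance target. A basic question is whether such a game has a value, that is, whether the costs that the two players can guarantee coincide.

Kartik and Nayyar [8] study these guarantees by separating common from private information, as in [14]. For finite horizons and finite spaces, they construct dynamic programs that bound the upper and lower values and return the value when it exists. Under perfect recall, they obtain existence from Kuhn's theorem. With an infinite horizon, perfect recall is no longer enough, even when there are finitely many states [6, 15].

We show that the common information determines which costs are safe from this failure. Say that a cost *jumps up* at a trajectory if trajectories sharing arbitrarily long prefixes with it cost more by a fixed amount. Define downward jumps in the same way. Among games with perfect recall and finite action sets, a bounded Borel cost lacks a value in some game exactly when an upward jump and a downward jump occur along the same sequence of common observations. The permitted direction may vary from one such sequence to another, and need not be decided at any finite time.

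### 1.1 Related Work

1. *Symmetric information:* Every bounded Borel cost has a value in Blackwell games [13] and their stochastic extensions [11]. Gimbert et al. [6] prove the same for symmetric signals that include the actions. Approximation by closed and open winning sets under perfect monitoring is developed in [13, 2].

2. *Eventual perfect monitoring:* Shmaya [15] proves determinacy for Borel winning sets when every action is eventually observed. Arieli and Levy [1] treat a stochastic version of this assumption. We allow private information to remain private forever.

3. *Semicontinuous costs:* Minimax arguments give a value for closed winning sets and monotone evaluations under general signaling structures [15, 7, 6]. In these results, the direction of semicontinuity is the same on all plays.

4. *Games without a value:* Examples appear in [15, Section 2], [6, Section 2] and [5]. Our lower bounds adapt the stopping games of [15, 6]. We show that these games can be embedded under every cost that violates our condition.

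The closest results are [15] and [6], and our dynamic program follows [8]. The use of an auxiliary perfect information game comes from Martin [13], whose players exchange numerical continuation values. Games with moves in a lattice were used for parity conditions by Baldan et al. [4]. We need lattice-valued moves together with arbitrary Borel conditions.

### 1.2 Contributions

All results on stochastic games assume perfect recall and finite action sets.

1. We characterize the bounded Borel costs that have a value in every game, and determine the worst-case gap within a factor of two (Theorem 3). This is a statement about all games with a given cost. A particular game, such as one with symmetric information, may have a value for other costs too.

2. We prove an existence theorem for arbitrary measurable state and observation spaces, with no continuity or absolute continuity assumption on the dynamics (Theorem 2). It covers costs that a common event switches between an upper and a lower semicontinuous function. It contains Shmaya's theorem and the semicontinuous case.

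3. We prove a Borel determinacy theorem for order continuous recursions on complete lattices (Theorem 1).

4. We show that common information cannot be replaced by what both players know at infinity (Proposition 1).

### 1.3 Notation

Subscripts denote time, superscripts denote players, and $X_{1:t}=(X_1,\dots,X_t)$. The simplex over a finite set $\mathcal U$ is $\Delta\mathcal U$. The length of a binary word $b$ is $|b|$. A *tree* is a set of binary words that contains the empty word $\varnothing$ and is closed under prefixes.

Joins and meets in a complete lattice are written $\bigvee$ and $\bigwedge$. The empty join is the least element and the empty meet is the greatest. A monotone map is *order continuous* if it preserves suprema of nonempty upward directed sets and infima of nonempty downward directed sets.

### 1.4 Organization

Section 2 gives the model and Section 3 the dynamic program. Section 4 introduces the comparison game and establishes existence. Section 5 contains the characterization, and Section 6 concludes. The proofs are in the appendices.

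## 2 Problem Formulation

At each time $t\ge1$, the system produces $O_t=(X_t,Y^1_t,Y^2_t,Z_t)$, consisting of a state, two private observations and a common observation. These take values in arbitrary measurable spaces. Each player $i$ then chooses an action $U^i_t$ from a nonempty finite set $\mathcal U^i_t$. Write
$$U_t=(U^1_t,U^2_t),\qquad H_t=(O_{1:t},U_{1:t-1}).$$
The system is specified by the law of $O_1$ and by stochastic kernels giving the law of $O_{t+1}$ conditional on $(H_t,U_t)$.

### 2.1 Information Structure

The common information, the private information and the total information of player $i$ are
$$C_t=Z_{1:t},\qquad P^i_t=(Y^i_{1:t},U^i_{1:t-1}),\qquad I^i_t=(C_t,P^i_t).$$
Thus both players have perfect recall. The private observations may be correlated or may overlap. A *common event* is an element of $\sigma(Z_1,Z_2,\dots)$. Player 1 has *complete information* if $I^1_t$ determines $H_t$.

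### 2.2 Strategies and Values

A strategy $g^i$ is a sequence of measurable maps $I^i_t\mapsto g^i_t(\cdot\mid I^i_t)\in\Delta\mathcal U^i_t$. The players randomize independently. By the Ionescu-Tulcea theorem, a profile $g=(g^1,g^2)$ defines a law $\mathbb P^g$ on infinite plays.

A *cost* is a bounded measurable function $F$ of the play. It is *finite-horizon* if it is a measurable function of some $H_t$. Player 1 minimizes and player 2 maximizes. The upper and lower values are
$$S^u(F)=\inf_{g^1}\sup_{g^2}\mathbb E^g[F],\qquad S^l(F)=\sup_{g^2}\inf_{g^1}\mathbb E^g[F].$$
When they coincide, the game has a value, denoted $S(F)$.

**Definition 1.** A cost $F$ is *common information semicontinuous* (CI-semicontinuous) if there are a common event $A$ and finite-horizon costs
$$\underline F_1\le\underline F_2\le\dots\le\overline F_2\le\overline F_1$$
such that $F=\lim_n\overline F_n$ on $A$ and $F=\lim_n\underline F_n$ outside $A$.

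The bounding costs may depend on the entire history. Only the event that selects between their limits must be common.

## 3 Virtual Game and Dynamic Program

### 3.1 Likelihood Weights

We use the change of measure of Witsenhausen [19] and the realization weights of the sequence form [17]. Let $\mathbb P^0$ be the law under uniformly random actions, and put
$$m_t=\prod_{k<t}|\mathcal U^1_k||\mathcal U^2_k|,\qquad \Lambda^i_t=\prod_{k<t}g^i_k(U^i_k\mid I^i_k).$$
For every bounded measurable function $\phi$ of $H_t$,
$$\mathbb E^g[\phi]=m_t\,\mathbb E^0[\Lambda^1_t\Lambda^2_t\phi].\tag{1}$$

Let $\mathcal D^i_t\subset L^2(\mathbb P^0)$ consist of the $[0,1]$-valued measurable functions of $I^i_t$. This set is closed, bounded and convex, hence weakly compact. Perfect recall gives $\Lambda^i_t\in\mathcal D^i_t$.

**Lemma 1.** *Every finite-horizon cost has a value. Let $(\phi_N)$ be a uniformly bounded sequence of finite-horizon costs. If $\phi_N\downarrow\phi$, then $S^l(\phi)\ge\lim_N S(\phi_N)$. If $\phi_N\uparrow\phi$, then $S^u(\phi)\le\lim_N S(\phi_N)$.*

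*Proof.* See Appendix A. ∎

### 3.2 Value Functions

Fix bits $B_1,B_2,\dots$, where $B_t$ is a measurable function of $C_t$. They will later be chosen to encode the event $A$. To a word $b$ we associate the time $t=|b|+1$, the event $E_b=\{B_{1:t-1}=b\}$ and the seminorm
$$\|\phi\|_b=m_t\,\mathbb E^0[\mathbf 1_{E_b}|\phi|].$$
For $\lambda\in\mathcal D^1_t$ and $\mu\in\mathcal D^2_t$, the measure $m_t\mathbf 1_{E_b}\lambda\mu\,d\mathbb P^0$ plays the role of an unnormalized common information belief.

Let $\mathcal V_b$ be the set of functions $W:\mathcal D^1_t\times\mathcal D^2_t\to\mathbb R$ that are convex in $\lambda$, concave in $\mu$, and satisfy
$$\begin{gathered}0\le W(\lambda,\mu)\le\|\lambda\mu\|_b,\\ |W(\lambda,\mu)-W(\lambda',\mu)|\le\|(\lambda-\lambda')\mu\|_b,\\ |W(\lambda,\mu)-W(\lambda,\mu')|\le\|\lambda(\mu-\mu')\|_b.\end{gathered}\tag{2}$$
In particular, $W$ depends only on the restrictions of its arguments to $E_b$. This convex–concave structure is familiar from games with incomplete information [3, 18].

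**Lemma 2.** *Under the pointwise order, $\mathcal V_b$ is a complete lattice. Suprema of nonempty upward directed sets and infima of nonempty downward directed sets are computed pointwise.*

*Proof.* See Appendix B. ∎

### 3.3 The Dynamic Program

In the virtual game, the players choose prescriptions and the weights are updated publicly. A *prescription* for player $i$ at time $t$ is a measurable map $\gamma:I^i_t\mapsto\gamma(\cdot\mid I^i_t)\in\Delta\mathcal U^i_t$. Up to null sets, prescriptions form a convex weakly compact subset of $L^2(\mathbb P^0)^{\mathcal U^i_t}$. A prescription updates a weight $\lambda\in\mathcal D^i_t$ to
$$\lambda*\gamma=\lambda\,\gamma(U^i_t\mid I^i_t)\in\mathcal D^i_{t+1}.$$
For $W_0\in\mathcal V_{b0}$ and $W_1\in\mathcal V_{b1}$, define
$$\Psi_b(W_0,W_1)(\lambda,\mu)=\min_{\gamma^1}\max_{\gamma^2}\,(W_0+W_1)(\lambda*\gamma^1,\mu*\gamma^2).\tag{3}$$

**Lemma 3.** *The extrema in (3) are attained and may be interchanged. The operator $\Psi_b$ maps $\mathcal V_{b0}\times\mathcal V_{b1}$ into $\mathcal V_b$ and is order continuous.*

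**Lemma 4.** *To every finite-horizon cost $\phi$ with values in $[0,1]$ one can assign functions $V_b[\phi]\in\mathcal V_b$, one for each word $b$, such that:*

1. *$V_b[\phi]=\Psi_b(V_{b0}[\phi],V_{b1}[\phi])$;*
2. *$V_b[\phi]\le V_b[\psi]$ whenever $\phi\le\psi$ on $E_b$;*
3. *$V_\varnothing[\phi](1,1)=S(\phi)$.*

*Proofs.* See Appendix B. ∎

## 4 Comparison Game and Existence of the Value

### 4.1 Recursions on Complete Lattices

An infinite-horizon problem has no last stage from which to start (3). The next theorem provides a substitute. It uses only the order structure, so we state it abstractly.

For each word $b$, let $L_b$ be a complete lattice with least element $\bot_b$ and greatest element $\top_b$. Let $\Psi_b:L_{b0}\times L_{b1}\to L_b$ and $e:L_\varnothing\to\mathbb R$ be order continuous. Given labels $W=(W_b)_{|b|=N}$, run the recursion $W_b=\Psi_b(W_{b0},W_{b1})$ back to the root and put $\mathcal E_N(W)=e(W_\varnothing)$. Each map $\mathcal E_N$ is order continuous.

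For a tree $\mathcal T$, let $\mathcal E^+_N(\mathcal T)$ be the result of labeling the words of length $N$ by $\top_b$ on $\mathcal T$ and $\bot_b$ elsewhere. Define $\mathcal E^-_N(\mathcal T)$ using $\bot_b$ on $\mathcal T$ and $\top_b$ elsewhere.

**Theorem 1.** *Let $\hat A\subseteq\{0,1\}^{\mathbb N}$ be Borel and let $s<s'$. At least one of the following holds.*

(a) *There is a tree $\mathcal T$, all of whose infinite branches lie in $\hat A$, with $\mathcal E^+_N(\mathcal T)>s$ for all $N\ge1$.*

(b) *There is a tree $\mathcal T$, none of whose infinite branches lies in $\hat A$, with $\mathcal E^-_N(\mathcal T)<s'$ for all $N\ge1$.*

*Proof.* See Appendix C. ∎

The proof uses the following *comparison game* between two players, Up and Down.

- At the root, Up announces $w=(w_0,w_1)\in L_0\times L_1$ with $e(\Psi_\varnothing(w))>s$.
- After Up announces $w$ at $b$, Down chooses a bit $j$ and an element $v\in L_{bj}$ with $w_j\not\le v$.
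- Play moves to $bj$, where Up announces $w'\in L_{bj0}\times L_{bj1}$ with $\Psi_{bj}(w')\not\le v$. The last two steps repeat.

A player who has no legal move loses. Up wins an infinite play if and only if its sequence of bits lies in $\hat A$.

A player is never asked to justify its previous announcement. It only has to contradict the opponent's latest one. This symmetry lets us extract a tree from a winning strategy of either player.

### 4.2 The Existence Theorem

**Theorem 2.** *In every system of Section 2, every CI-semicontinuous cost $F$ has a value. Moreover,*
$$S(F)=\sup_{(\phi_N)}\lim_N S(\phi_N)=\inf_{(\psi_N)}\lim_N S(\psi_N).\tag{4}$$
*Here $(\phi_N)$ and $(\psi_N)$ range over uniformly bounded sequences of finite-horizon costs, with $\phi_N$ decreasing to a limit at most $F$ and $\psi_N$ increasing to a limit at least $F$.*

*Proof.* See Appendix D. ∎

**Corollary 1.** *Let $A$ be a common event. In every system of Section 2, the following games have a value.*

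1. *The cost is $\sum_t c_t(X_t,U_t)+K\mathbf 1_A$, where the $c_t$ are measurable, $\sum_t\sup|c_t|<\infty$, and $K\ge0$ is a finite-horizon cost.*
2. *The players have disjoint measurable target sets of states, and the player whose target is visited first wins. If neither is ever visited, player 2 wins if and only if $A$ occurs. The cost is the indicator that player 2 wins.*

*Proof.* For the first game, bound the sum by its partial sums plus or minus $\sum_{t\ge n}\sup|c_t|$, and add $K$ to the upper bound. For the second, let $\underline F_n$ indicate that player 2 has won by time $n$, and let $\overline F_n$ indicate that player 1 has not won by time $n$. ∎

**Remark 1.** In the second game, neither player need ever learn who won. With empty targets the cost is $\mathbf 1_A$, and this case contains the main theorem of [15]. Indeed, under eventual perfect monitoring each action is known to both players by a fixed later time [15, Lemma 4.1], so it can be included in the common observation at that time.

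## 5 Costs That Have a Value in Every Game

### 5.1 The Characterization

We now fix the cost and let the system vary. Let $\mathcal R_t$ and $\mathcal Z_t$ be nonempty standard Borel spaces, and let $f$ be a bounded Borel function on $\prod_t(\mathcal R_t\times\mathcal Z_t)$. Write its argument as $\theta=(r,z)$.

A *game with cost $f$* is a system of Section 2 with $Z_t\in\mathcal Z_t$, together with *records* $R_t\in\mathcal R_t$ that are measurable functions of $H_t$. Its cost is $F=f(R_{1:\infty},Z_{1:\infty})$. The records need not be observed. For instance, $R_t$ may consist of the state and the previous actions.

Define
$$f^+_n(\theta)=\sup\{f(\theta'):\theta'_{1:n}=\theta_{1:n}\},\qquad f^-_n(\theta)=\inf\{f(\theta'):\theta'_{1:n}=\theta_{1:n}\},$$
and $f^\pm=\lim_n f^\pm_n$. We call $f$ *upper semicontinuous* at $\theta$ if $f(\theta)=f^+(\theta)$, and *lower semicontinuous* at $\theta$ if $f(\theta)=f^-(\theta)$. No continuity in individual coordinates is involved.

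The largest upward and downward jumps along a common sequence $z$ are
$$\alpha(z)=\sup_r\,(f^+-f)(r,z),\qquad\beta(z)=\sup_r\,(f-f^-)(r,z).$$
Put
$$\kappa(f)=\sup_z\min\{\alpha(z),\beta(z)\}.$$

**Theorem 3.** *The supremum of the gap over all games with cost $f$ satisfies*
$$\tfrac12\kappa(f)\le\sup\,\big(S^u(F)-S^l(F)\big)\le\kappa(f).\tag{5}$$
*Over games in which player 1 has complete information, the supremum is at least $\kappa(f)/6$. Both lower bounds hold for time-varying systems with two actions per player and finitely many possible histories at each time.*

*Consequently, the following are equivalent.*

1. *Every game with cost $f$ has a value.*
2. *Every game with cost $f$ in which player 1 has complete information has a value.*
3. *For every $z$, either $f$ is upper semicontinuous at $(r,z)$ for all $r$, or $f$ is lower semicontinuous at $(r,z)$ for all $r$.*

*Proof.* See Appendix E. ∎

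**Remark 2.** Without common observations, condition 3 says that $f$ is upper semicontinuous everywhere or lower semicontinuous everywhere. The classical sufficient condition is then also necessary.

At the other extreme, suppose that $f$ depends only on $z$. Then condition 3 lets the direction be chosen separately at each point. It holds for every two-valued Borel cost. It fails for the limsup average of commonly observed stage costs in $\{0,1\}$, for which $\kappa=1/2$.

**Remark 3.** The constant in the upper bound of (5) cannot be improved. See the end of Appendix E.

### 5.2 Private Knowledge of the Winner

One might expect Theorem 2 to hold whenever each player can decide $A$ from its own infinite history. For win–lose games, this is the *eventual outcome monitoring* condition proposed among the open questions in [15, Section 6]. It is not sufficient.

**Proposition 1.** *There is a game with perfect recall, finite action sets, no chance moves and a Borel winning set such that each player's infinite history determines the winner, while $S^l=0$ and $S^u\ge1/5$.*

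*Proof.* See Appendix F. ∎

## 6 Conclusion

For games with perfect recall and finite action sets, a bounded Borel cost always has a value exactly when its upward and downward jumps occur along different sequences of common observations. Otherwise, the size of the conflicting jumps determines the worst-case gap within a factor of two. Existence follows from the order structure of the common information dynamic program, which is why the dynamics need only be measurable. The argument uses Borel determinacy and does not provide an algorithm. It also does not cover imperfect recall, under which a value can fail to exist at a finite horizon.

## Appendix A. Proof of Lemma 1

We use Sion's theorem [16] in the following form. Let $h$ be a real function on a product of two nonempty compact convex subsets of topological vector spaces. Suppose $h$ is convex and lower semicontinuous in the first variable, and concave and upper semicontinuous in the second. Then $\min\max h=\max\min h$.

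A *plan* for player $i$ is a family $a_t(u)\in\mathcal D^i_t$, indexed by $t\ge1$ and $u\in\mathcal U^i_t$, such that
$$\sum_u a_1(u)=1,\qquad\sum_u a_{t+1}(u)=\sum_u a_t(u)\mathbf 1\{U^i_t=u\}.$$
These constraints are affine and weakly continuous. Hence the plans form a convex set that is compact in the product of the weak topologies.

A strategy gives the plan $a_t(u)=\Lambda^i_t\,g^i_t(u\mid I^i_t)$. Conversely, given a plan, choose versions that are $[0,1]$-valued measurable functions of $I^i_t$. Set
$$g^i_t(u\mid I^i_t)=a_t(u)\Big/\sum_{u'}a_t(u'),$$
using the uniform distribution where the denominator vanishes. Induction on $t$ gives $\Lambda^i_t=\sum_u a_t(u)$ almost surely, so this strategy generates the plan.

By (1), the expectation of a finite-horizon cost is affine and continuous in each plan separately. Sion's theorem gives a value and optimal strategies.

Suppose $\phi_N\downarrow\phi$, and let $s=\lim_N S(\phi_N)$. The plans of player 2 that guarantee at least $s$ for $\phi_N$ form a nonempty compact set. These sets decrease with $N$, so some plan belongs to all of them. By bounded convergence, it guarantees $s$ for $\phi$. The increasing case is symmetric. ∎

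## Appendix B. Proofs of Lemmas 2–4

### B.1 Proof of Lemma 2

The defining conditions of $\mathcal V_b$ are preserved under pointwise limits of nets. This proves the statement about directed sets. Since $0\in\mathcal V_b$ is a least element, it remains to construct the join of an arbitrary nonempty family.

Its pointwise supremum $M$ is convex in $\lambda$ and satisfies (2). Define
$$\hat M(\lambda,\mu)=\sup\sum_k p_kM(\lambda,\mu_k),$$
where the supremum is over finite convex decompositions $\mu=\sum_k p_k\mu_k$ in $\mathcal D^2_t$. This is the least majorant of $M$ that is concave in $\mu$. It is convex in $\lambda$, as a supremum of convex functions. The first two lines of (2) pass to $\hat M$, because their bounds are linear in $\mu\ge0$.

For the third line we use a standard splitting argument; compare [10]. Given a decomposition of $\mu$ and another weight $\mu'$, put
$$\mu'_k=\begin{cases}\mu_k\mu'/\mu&\text{on }\{\mu'<\mu\},\\ \mu_k&\text{on }\{\mu'=\mu\},\\ 1-(1-\mu_k)(1-\mu')/(1-\mu)&\text{on }\{\mu'>\mu\}.\end{cases}$$
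Then $\mu'_k\in\mathcal D^2_t$ and $\sum_k p_k\mu'_k=\mu'$. At each point, the differences $\mu'_k-\mu_k$ are all nonnegative or all nonpositive. Hence $\sum_k p_k|\mu'_k-\mu_k|=|\mu'-\mu|$, and
$$\sum_k p_kM(\lambda,\mu_k)\le\hat M(\lambda,\mu')+\|\lambda(\mu-\mu')\|_b.$$
Take the supremum and then exchange $\mu$ and $\mu'$. This shows that $\hat M\in\mathcal V_b$, so it is the join. ∎

### B.2 Proof of Lemma 3

Write $W=W_0+W_1$. The objective in (3) is convex and norm continuous in $\gamma^1$, hence weakly lower semicontinuous. Likewise, it is concave and weakly upper semicontinuous in $\gamma^2$. Sion's theorem gives the first assertion.

*Bounds.* Under $\mathbb P^0$, the pair $U_t$ is uniform and independent of $H_t$. Therefore, for bounded measurable functions $\phi,\psi$ of $H_t$,
$$m_{t+1}\mathbb E^0[(\phi*\gamma^1)(\psi*\gamma^2)]=m_t\mathbb E^0[\phi\psi].\tag{6}$$
Since $E_b$ is the disjoint union of $E_{b0}$ and $E_{b1}$, it follows that
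$$\sum_{j}\|(\phi*\gamma^1)(\psi*\gamma^2)\|_{bj}=\|\phi\psi\|_b.$$
Thus the objective in (3) satisfies (2) for each fixed pair of prescriptions, and so does its min-max.

*Convexity.* Let $\gamma$ and $\gamma'$ be minimizers at $(\lambda,\mu)$ and $(\lambda',\mu)$. For $p\in[0,1]$, put
$$\lambda''=p\lambda+(1-p)\lambda',\qquad\gamma''=\frac{p\lambda\gamma+(1-p)\lambda'\gamma'}{\lambda''},$$
with $\gamma''$ uniform where $\lambda''=0$. This is a prescription, because $\lambda$ and $\lambda'$ are functions of $I^1_t$. It satisfies
$$\lambda''*\gamma''=p(\lambda*\gamma)+(1-p)(\lambda'*\gamma').$$
Using $\gamma''$ in (3) and the convexity of $W$ proves convexity in $\lambda$. The same argument with the max-min form proves concavity in $\mu$.

*Order continuity.* Monotonicity is clear. Let $(W^\iota_0,W^\iota_1)$ be an upward directed family with supremum $(W_0,W_1)$, and fix $(\lambda,\mu)$. The functions
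$$h_\iota(\gamma^1)=\max_{\gamma^2}(W^\iota_0+W^\iota_1)(\lambda*\gamma^1,\mu*\gamma^2)$$
are weakly lower semicontinuous. By Lemma 2, they increase to the corresponding function $h$ for $W$. Let $s=\sup_\iota\min h_\iota$. The nonempty compact sets $\{h_\iota\le s\}$ are directed downward, so they have a common point. Hence $\min h=s$. For downward directed families, apply the symmetric argument to the max-min form. ∎

### B.3 Proof of Lemma 4

Suppose $\phi$ is a function of $H_n$. For $t=|b|+1\ge n$, put
$$V_b[\phi](\lambda,\mu)=m_t\mathbb E^0[\mathbf 1_{E_b}\lambda\mu\phi].$$
These functions lie in $\mathcal V_b$ and, by (6), satisfy the recursion. Use the recursion to define $V_b[\phi]$ for shorter words. The result does not depend on the choice of $n$. Property 2 holds at all sufficiently long extensions of $b$, and propagates back by monotonicity.

For property 3, we use the comparison between the original and virtual games from [8]. Fix $g^1$ and construct $g^2$ forward in time. Given $\Lambda^2_t$, choose for each $b$ of length $t-1$ a prescription $\gamma^2_b$ maximizing
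$$(V_{b0}[\phi]+V_{b1}[\phi])(\Lambda^1_t*g^1_t,\ \Lambda^2_t*\gamma^2).$$
Set $g^2_t=\gamma^2_b$ on $E_b$. This is allowed because player 2 knows which $E_b$ has occurred.

The functions $V_{b0}[\phi]$ and $V_{b1}[\phi]$ depend only on restrictions to $E_b$. Hence
$$\sum_{|b|=t-1}V_b[\phi](\Lambda^1_t,\Lambda^2_t)$$
is nondecreasing in $t$. It equals $V_\varnothing[\phi](1,1)$ at $t=1$ and $\mathbb E^g[\phi]$ at $t=n$. Thus $S^u(\phi)\ge V_\varnothing[\phi](1,1)$.

Player 1 also knows the bits, so the max-min form gives $S^l(\phi)\le V_\varnothing[\phi](1,1)$. Lemma 1 completes the proof. ∎

## Appendix C. Proof of Theorem 1

Martin's theorem [12], in the form of [9, Theorem 20.5], states the following. In an infinite game of perfect information with moves in an arbitrary set, one player has a winning strategy whenever the winning set is Borel in the product of the discrete topologies.

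The comparison game has this form once the first illegal move is declared losing. So Up or Down has a winning strategy.

### C.1 Up Has a Winning Strategy

Fix such a strategy. A *position at $b$* is a finite legal play consistent with it that ends with Up's announcement at $b$. Denote the last announcement in a position $p$ by $w(p)$.

For every position $p$ at $b$ and every bit $j$,
$$w_j(p)\le\bigvee\{\Psi_{bj}(w(p')):p'\text{ is a position at }bj\text{ extending }p\}.\tag{7}$$
To see this, call the right side $v$. If $w_j(p)\not\le v$, then Down can play $(j,v)$. The winning strategy replies legally and produces a position $p'$ with $\Psi_{bj}(w(p'))\not\le v$. This contradicts the definition of $v$.

We construct finite sets $\mathcal P_b$ of positions at $b$, level by level. Each member of $\mathcal P_{bj}$ will extend a member of $\mathcal P_b$. Once the sets with $|b|=N-1$ are chosen, define labels at level $N$ by
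$$W_{bj}=\bigvee_{p\in\mathcal P_b}w_j(p).$$
We maintain the inequality $\mathcal E_N(W)>s$. It holds for $N=1$ when $\mathcal P_\varnothing$ consists of Up's opening move.

Assume it holds for $N$. For $c=bj$ of length $N$, let $\mathcal Q_c$ be the set of all positions at $c$ that extend a member of $\mathcal P_b$. By (7),
$$W_c\le\bigvee_{p\in\mathcal Q_c}\Psi_c(w(p)).$$
A join is the directed supremum of its finite subjoins, and $\mathcal E_N$ is order continuous. We can therefore choose finite sets $\mathcal P_c\subseteq\mathcal Q_c$ such that the labels
$$W'_c=\bigvee_{p\in\mathcal P_c}\Psi_c(w(p))$$
satisfy $\mathcal E_N(W')>s$. Monotonicity gives $W'_c\le\Psi_c(W_{c0},W_{c1})$. Hence the inequality holds for $N+1$.

Let $\mathcal T=\{b:\mathcal P_b\ne\emptyset\}$. This is a tree. Since $W'_c=\bot_c$ outside $\mathcal T$, we have
$$\mathcal E^+_N(\mathcal T)\ge\mathcal E_N(W')>s.$$

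Along an infinite branch of $\mathcal T$, the sets $\mathcal P_b$ are finite and nonempty, and each position extends one at the preceding level. König's lemma gives an infinite play along this branch that is consistent with Up's strategy. The branch therefore lies in $\hat A$. This proves (a).

### C.2 Down Has a Winning Strategy

Fix such a strategy. For $b\ne\varnothing$, a *position at $b$* now means a finite legal play consistent with it that ends with Down's move into $b$. Let $v(p)\in L_b$ be her last announcement. The only position at the root is the empty play.

For a position $p$ at $b$, define
$$w_j=\bigwedge\{v(p'):p'\text{ is a position at }bj\text{ extending }p\},\qquad j=0,1.$$
The pair $w$ is not a legal move for Up after $p$. If it were, the winning strategy would reply with some $(j,v')$ satisfying $w_j\not\le v'$, although $v'$ occurs in the meet defining $w_j$. Thus
$$\Psi_b(w)\le v(p)\ \text{ if }b\ne\varnothing,\qquad e(\Psi_\varnothing(w))\le s\ \text{ if }b=\varnothing.\tag{8}$$

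Let $\mathcal P_\varnothing$ consist of the empty play. We choose finite sets $\mathcal P_c$ so that the labels $W_c=\bigwedge_{p\in\mathcal P_c}v(p)$ satisfy $\mathcal E_N(W)<s'$ at every level $N\ge1$.

Suppose the sets at level $N-1$ have been chosen. For $c=bj$ of length $N$, let $\mathcal Q_c$ be the set of positions at $c$ extending a member of $\mathcal P_b$, and put
$$W'_c=\bigwedge_{p\in\mathcal Q_c}v(p).$$
If $N=1$, then (8) gives $\mathcal E_1(W')\le s$. If $N>1$, then (8) and monotonicity give $\Psi_b(W'_{b0},W'_{b1})\le W_b$; this also holds when $\mathcal P_b$ is empty. In both cases $\mathcal E_N(W')<s'$. Order continuity provides finite subsets $\mathcal P_c\subseteq\mathcal Q_c$ with $\mathcal E_N(W)<s'$.

Let $\mathcal T=\{b:\mathcal P_b\ne\emptyset\}$. Outside $\mathcal T$ we have $W_c=\top_c$, so $\mathcal E^-_N(\mathcal T)\le\mathcal E_N(W)<s'$. By König's lemma, every infinite branch of $\mathcal T$ carries a play consistent with Down's strategy, and so lies outside $\hat A$. This proves (b). ∎

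## Appendix D. Proof of Theorem 2

After a positive affine change of scale, all costs in Definition 1 take values in $[0,1]$.

**Step 1: Encoding the common event.** Consider events of the form $\{(\mathbf 1_{E_k})_{k\ge1}\in\hat A\}$, where $\hat A$ is Borel and each $E_k$ belongs to some $\sigma(C_t)$. They form a $\sigma$-field containing every $\sigma(C_t)$, so $A$ is one of them. After inserting constant bits where needed, we can write
$$A=\{B_{1:\infty}\in\hat A\},$$
with $B_t$ a measurable function of $C_t$. Use these bits in Section 3.

Define
$$\bot_b=\lim_n V_b[\underline F_n],\qquad\top_b=\lim_n V_b[\overline F_n].$$
By Lemmas 2–4, these functions belong to $\mathcal V_b$, satisfy $\bot_b\le\top_b$, and solve the recursion. Consequently the intervals
$$L_b=\{W\in\mathcal V_b:\bot_b\le W\le\top_b\}$$
are complete lattices, and $\Psi_b$ maps $L_{b0}\times L_{b1}$ into $L_b$.

Theorem 1 applies with $e(W)=W(1,1)$. Note that $\mathcal E_N$ is also defined and order continuous on labels from the larger lattices $\mathcal V_b$. Fix $s<s'$ and $\varepsilon>0$, and suppose first that alternative (a) holds with a tree $\mathcal T$.

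**Step 2: A solution of the recursion associated with $\mathcal T$.** Fix $N\ge1$. For $|b|\ge N$, let $W^N_b=\top_b$ if the prefix of $b$ of length $N$ lies in $\mathcal T$, and $W^N_b=\bot_b$ otherwise. Extend to shorter words by the recursion.

Each family $W^N$ solves the recursion at every word. Since $\mathcal T$ is closed under prefixes, $W^N$ decreases with $N$. By order continuity, its limit $W$ also solves the recursion. Moreover,
$$W_\varnothing(1,1)\ge s,\qquad W_b\le\top_b\ \text{ for all }b,\qquad W_b=\bot_b\ \text{ for }b\notin\mathcal T.$$

**Step 3: Finite horizons outside $\mathcal T$.** For $b\notin\mathcal T$, let $d(b)$ be the length of its shortest prefix outside $\mathcal T$. We choose integers $n_1,n_2,\dots$ so that, for every $N\ge0$, the level-$N$ labels
$$G^N_b=\begin{cases}W_b,&b\in\mathcal T,\\ V_b[\underline F_{n_{d(b)}}],&b\notin\mathcal T\end{cases}$$
satisfy
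$$\mathcal E_N(G^N)>s-\varepsilon.\tag{9}$$

This holds for $N=0$. Suppose $n_1,\dots,n_{N-1}$ have been chosen, and let $n_N$ tend to infinity. The labels with $d(b)=N$ increase to $\bot_b=W_b$, while the others stay fixed. One step of the recursion sends the limiting labels to $G^{N-1}$. Hence $\mathcal E_N(G^N)$ tends to $\mathcal E_{N-1}(G^{N-1})>s-\varepsilon$, and some finite $n_N$ satisfies (9).

**Step 4: Approximating costs.** Let $D$ be the first $N$ with $B_{1:N}\notin\mathcal T$, and let $D=\infty$ if there is none. Define
$$\phi_N=\begin{cases}\underline F_{n_D}&\text{on }\{D\le N\},\\ \overline F_N&\text{on }\{D>N\}.\end{cases}$$
These are finite-horizon costs. They decrease with $N$, because the $\overline F_N$ decrease and dominate every $\underline F_n$.

On $\{D<\infty\}$ their limit is $\underline F_{n_D}\le F$. On $\{D=\infty\}$ the bits form a branch of $\mathcal T$, so $A$ occurs and the limit equals $F$.

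Lemma 4 gives $V_b[\phi_N]\ge G^N_b$ for all $b$ of length $N$. For $b\notin\mathcal T$ this is an equality. For $b\in\mathcal T$ it follows from $V_b[\overline F_N]\ge\top_b\ge W_b$. By (9), $S(\phi_N)>s-\varepsilon$ for all $N$.

Since $\varepsilon$ was arbitrary, the supremum in (4) is at least $s$.

**Step 5: The other alternative.** Under (b), repeat Steps 2–4 with $\top$ and $\bot$ exchanged, $\overline F$ and $\underline F$ exchanged, and the inequalities reversed. This is valid because order continuity holds in both directions. We obtain
$$\psi_N=\begin{cases}\overline F_{n_D}&\text{on }\{D\le N\},\\ \underline F_N&\text{on }\{D>N\},\end{cases}\qquad S(\psi_N)<s'+\varepsilon.$$
These costs increase with $N$. Their limit is at least $F$, since $A$ now fails on $\{D=\infty\}$. Hence the infimum in (4) is at most $s'$.

Denote the supremum and infimum in (4) by $s_*$ and $s^*$. Lemma 1 gives
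$$s_*\le S^l(F)\le S^u(F)\le s^*.$$
If $s_*<s^*$, a choice of $s_*<s<s'<s^*$ rules out both alternatives of Theorem 1. All four numbers are therefore equal. ∎

## Appendix E. Proof of Theorem 3

Write $\kappa=\kappa(f)$. Condition 3 is the statement $\kappa=0$, so the equivalences follow from the bounds.

### E.1 The Upper Bound

We use three standard facts about standard Borel spaces [9, Sections 14 and 21]. Analytic sets are closed under projections, countable unions and countable intersections. They are universally measurable. Two disjoint analytic sets can be separated by a Borel set.

For each real $a$, the set $\{f^+_n>a\}$ is a projection of a Borel set, hence analytic. So is
$$\{f^+-f>\kappa\}=\bigcup_{a\in\mathbb Q}\Big(\{f<a-\kappa\}\cap\bigcap_n\{f^+_n>a\}\Big),$$
and so is its projection $\{\alpha>\kappa\}$. Similarly, $\{\beta>\kappa\}$ is analytic. These two sets are disjoint by the definition of $\kappa$. There is therefore a Borel set $A$ of common sequences such that
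$$\alpha\le\kappa\ \text{ on }A,\qquad\beta\le\kappa\ \text{ outside }A.\tag{10}$$

Fix a game with cost $f$, and regard $A$ as a common event. The functions $f^\pm_n$ are universally measurable functions of the first $n$ coordinates. Hence there are measurable functions $G^\pm_n$ of $H_n$ with
$$G^-_n=f^-_n+\kappa/2,\qquad G^+_n=f^+_n-\kappa/2$$
outside a $\mathbb P^0$-null event in $\sigma(H_n)$. By (1), this event is null under every profile.

For $a\le a'$, write $[x]_a^{a'}=\min\{\max\{x,a\},a'\}$. Starting from $\underline F_0=\inf f$ and $\overline F_0=\sup f$, define
$$\underline F_n=[G^-_n]_{\underline F_{n-1}}^{\overline F_{n-1}},\qquad\overline F_n=[G^+_n]_{\underline F_n}^{\overline F_{n-1}}.$$
These finite-horizon costs are nested as in Definition 1, and
$$\begin{gathered}\min\{G^-_n,\overline F_{n-1}\}\le\underline F_n\le\max\{G^-_n,\underline F_{n-1}\},\\ \min\{G^+_n,\overline F_{n-1}\}\le\overline F_n\le\max\{G^+_n,\underline F_n\}.\end{gathered}\tag{11}$$

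The remaining inequalities hold almost surely under every profile. We have $G^-_n\le F+\kappa/2$ and $G^+_n\ge F-\kappa/2$. Induction using (11) gives
$$\underline F_n\le F+\kappa/2,\qquad\overline F_n\ge F-\kappa/2.\tag{12}$$
On $A$, (10) gives $\lim_n G^+_n\le F+\kappa/2$. Then (11) and (12) give $\lim_n\overline F_n\le F+\kappa/2$. Outside $A$, we have $\lim_n G^-_n\ge F-\kappa/2$, and so $\lim_n\underline F_n\ge F-\kappa/2$.

The CI-semicontinuous cost
$$F'=\mathbf 1_A\lim_n\overline F_n+\mathbf 1_{A^c}\lim_n\underline F_n$$
thus satisfies $|F'-F|\le\kappa/2$. By Theorem 2,
$$S(F')-\kappa/2\le S^l(F)\le S^u(F)\le S(F')+\kappa/2.$$

### E.2 The Lower Bounds

Let $0<\eta<\kappa$. There are trajectories $\theta^-$ and $\theta^+$, with the same common sequence $z$, such that
$$(f-f^-)(\theta^-)>\eta,\qquad(f^+-f)(\theta^+)>\eta.$$
For each $t$, choose $\theta^{\pm,t}$ agreeing with $\theta^\pm$ in the first $t$ coordinates, with
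$$f(\theta^{-,t})<f(\theta^-)-\eta,\qquad f(\theta^{+,t})>f(\theta^+)+\eta.$$

The system draws a sign $\omega\in\{-,+\}$ and outputs the coordinates of $\theta^\omega$ as $(R_t,Z_t)$. It can be *triggered* at most once. A trigger of size $\rho\in[0,1]$, after the actions at time $t$, switches the output permanently to $\theta^{\omega,t}$ with probability
$$\frac{\rho\eta}{|f(\theta^{\omega,t})-f(\theta^\omega)|}.$$
This changes the conditional expected cost by $-\rho\eta$ if $\omega=-$, and by $\rho\eta$ if $\omega=+$. Each player has the two actions *wait* and *stop*. Only finitely many histories are possible at each time. Below, we subtract the constant $\mathbb E[f(\theta^\omega)]$ from the cost.

**No private observations.** Let the signs be equally likely. Before the trigger, each player sees only its own actions and the fixed sequence $z$. Let $n,m\in\mathbb N\cup\{\infty\}$ be the first stopping times that the strategies of players 1 and 2 produce along $z$. They are independent of each other and of $\omega$.

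If $\omega=-$, trigger with size 1 when player 1 first stops. If $\omega=+$, trigger with size 1 when player 2 first stops, provided player 1 stopped strictly earlier. The expected cost given $(n,m)$ is
$$\frac\eta2\big(\mathbf 1\{n<m<\infty\}-\mathbf 1\{n<\infty\}\big).$$
Against any law of $n$, a large deterministic $m$ gives a cost arbitrarily close to $0$. Against any law of $m$, a large deterministic $n$ gives a cost arbitrarily close to $-\eta/2$. The gap is at least $\eta/2$.

**Complete information on one side.** Let $\omega=-$ have probability $2/3$. Player 1 observes the whole history, including $\omega$, and player 2 has no private observations. Trigger with size 1 when player 2 stops. If $\omega=-$ and player 1 stops strictly earlier, trigger at that earlier time with size $1/2$ instead.

Define $m$ as before. Let $n$ be player 1's first stopping time when $\omega=-$ and player 2 keeps waiting. The expected cost given these independent times is
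$$\frac\eta3\big(\mathbf 1\{m<\infty\}-2\cdot\mathbf 1\{m\le n,\ m<\infty\}-\mathbf 1\{n<m\}\big).$$
It equals $0$ if $n<m<\infty$ or $n=m=\infty$, and $-\eta/3$ otherwise. Large deterministic values of $n$ show that $S^l=-\eta/3$.

Now fix the law of $n$ and let $q=\mathbb P(n=\infty)$. Player 2 obtains $-(1-q)\eta/3$ by never stopping, and approaches $-q\eta/3$ by stopping late. The larger of these is at least $-\eta/6$. The gap is at least $\eta/6$.

Letting $\eta\uparrow\kappa$ proves both lower bounds. ∎

**Proof of Remark 3.** Let $\mathcal Z_t=\{-1,0,M\}$ with $M\ge1$. Let $f$ be the first nonzero common observation, or $0$ if there is none. Then $\kappa(f)=1$. Use the first game above along the zero sequence. Give $\omega=-$ probability $M/(M+1)$, and let a trigger produce $-1$ or $M$ with certainty, according to the sign. The factor $\eta/2$ becomes $M/(M+1)$, which tends to $1$ as $M\to\infty$. ∎

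## Appendix F. Proof of Proposition 1

At each time, player 1 either *waits* or *sends* a message. Player 2 *listens*, *blocks* or *stops*. Neither observes the other's action.

The first stop ends the game and takes precedence over a simultaneous message. The winner is then announced to both players. Before the stop, a message is *lost* if player 2 blocks at that time and the preceding message, if any, was not lost. Otherwise it is *delivered*. Player 2 privately observes deliveries, and cannot distinguish a lost message from no message.

If player 2 stops, she wins exactly when some message has been sent and the latest one was lost. If she never stops, she wins exactly when finitely many messages are sent. This winning set is Borel, and the cost is its indicator.

No two consecutive messages are lost. Hence infinitely many are sent if and only if infinitely many are delivered, and each player's infinite history determines the winner.

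**Upper value.** Fix $g^1$. Before the stop, player 1 sees only his own actions. His sending times in the absence of a stop therefore form a random set $\Sigma$ that is independent of player 2's randomization. Let $q=\mathbb P(\Sigma\ne\emptyset)$. By never stopping, player 2 wins with probability at least $1-q$.

Alternatively, she can block according to independent fair coins and stop at a fixed time $T$. Given $\Sigma$, the $k$-th message before $T$ is lost with probability $p_k$, where $p_1=1/2$ and $p_{k+1}=(1-p_k)/2$. Thus $p_k\in[1/4,1/2]$ for all $k$. She wins with probability at least $\frac14\mathbb P(\Sigma\cap[1,T)\ne\emptyset)$, which tends to $q/4$. Since $\max\{1-q,q/4\}\ge1/5$, we get $S^u\ge1/5$.

**Lower value.** Fix $g^2$ and $\varepsilon>0$, and generate all of player 2's randomization from one seed. Set $t_0=0$ and choose deterministic sending times recursively.

Given $t_1<\dots<t_{k-1}$, let $T_k\le\infty$ be her stopping time when messages are sent at exactly those times. Choose $t_k>t_{k-1}$ such that
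$$\mathbb P(t_k<T_k<\infty)\le\varepsilon2^{-k}.$$

Let player 1 send at all the times $t_k$. If player 2 wins, then for some $k$ the $k$-th message is lost and she stops in $(t_k,t_{k+1}]$. Until that stop, her observations and actions coincide with those in the experiment defining $T_k$, run with the same seed. Hence $t_k<T_k<\infty$. She wins with probability at most $\varepsilon$, so $S^l=0$. ∎
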